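\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\X{\mathbf{X}}\def\K{\mathbf{K}}\def\M{\mathbf{M}}
\def\om{\mathbf{\Omega}}\def\R{\mathbb{R}}
\def\dv{\operatorname{div}_\mu}\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{The exact convergence rate of the Stokes hierarchy\\ for generic chance-constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lasserre's semidefinite hierarchy replaces the probability $F(\x)$ in a polynomial chance-constraint by a polynomial $h_d\geq F$ of degree $2d$. Stokes constraints in the noise variables are observed to accelerate it, and we determine by how much. The noise $\omega\in\R^p$ either lives on a box, with density $e^{-V}$ for a polynomial $V$, or is Gaussian. In the Gaussian case we treat one inequality. On a box we also treat several, using all polynomial vector fields tangent to the constraints. We first prove an error bound valid for arbitrary polynomial data. For generic data we deduce that the $L_1$ error is of exact order $d^{-(p+r+1)/2}$, where $r$ is the least number of simultaneously active constraints with dependent noise gradients. No polynomial of degree $2d$ does better by more than a constant factor. If there is no such dependence, the error decays faster than every power. Thus the generic exponent is at least $1+p/2$, whatever the number $n$ of decision variables. When $p\geq 2n-1$, the convergence is generically also uniform on compact subsets of the interior of the decision box, and the optimal values of chance-constrained programs over such subsets converge.
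\end{abstract}

\section{Introduction}

Let $\x\in\X\subset\R^n$ be a decision and let $\omega\in\R^p$ be a noise with known distribution $\mu$. Given polynomials $g_1,\ldots,g_m\in\R[\x,\omega]$, put
\[
\K=\{(\x,\omega)\in\X\times\R^p: g_j(\x,\omega)\geq0,\ j=1,\ldots,m\},\qquad
\K_\x=\{\omega:(\x,\omega)\in\K\},\qquad F(\x)=\mu(\K_\x).
\]
The chance-constraint at risk level $\epsilon$ has the feasible set $\X^*_\epsilon=\{\x\in\X:F(\x)\geq1-\epsilon\}$.

Building on \cite{hls,jasour}, Lasserre \cite{las} computes by semidefinite programming polynomials $h_d\geq F$ of degree $2d$ that converge to $F$ in $L_1$. The sets $\X^d_\epsilon=\{\x\in\X:h_d(\x)\geq1-\epsilon\}$ then converge in measure to $\X^*_\epsilon$. The aim is to use $\X^d_\epsilon$ in place of $\X^*_\epsilon$ in an optimization problem.

The basic scheme approximates the indicator of $\K$ by a polynomial, and the $L_1$ error in approximating a jump is at best of order $1/d$. To do better, \cite{las} adds moment equations obtained from Stokes' formula on each fibre $\K_\x$. Their large effect is documented numerically in \cite{las,lw,wrm}, but these works give no rate for it.

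More is known for the volume of a single set. Korda and Henrion \cite{kh} proved a rate $O(1/\log\log d)$ without Stokes constraints. Tacchi, Lasserre and Henrion \cite{tlh} showed that, for a smooth boundary, Stokes constraints remove the discontinuity from the dual problem. Schlosser, Tacchi and Lazarev \cite{stl} obtained algebraic rates, with exponents inversely proportional to the dimension. Henrion and Lasserre \cite{hl} proved an exponential rate for sublevel sets of positive quasi-homogeneous polynomials.

These analyses of Stokes constraints do not apply to chance-constraints. To keep the inequality $h_d\geq F$ one may differentiate in $\omega$ only. Moreover, the fibres appear, merge and disappear as $\x$ moves. So some fibres are singular even when $\K$ is smooth, and perturbing the data does not remove them.

\subsection*{Contribution}

We work with noise on a box (any $m$) or with Gaussian noise ($m=1$). For $m=1$ our results apply to the Stokes constraints of \cite{las}. For $m\geq2$ they concern a larger family, given by all polynomial fields tangent to the constraints.

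\begin{itemize}
\item For arbitrary polynomials $g_j$, the error is controlled by the measure of a small neighbourhood of the points where the active gradients are dependent (Theorem \ref{main}). For $m=1$ this is essentially the set $\{|g_1|\leq 1/d,\ |\nabla_\omega g_1|\leq1/\sqrt d\}$. The rest of the boundary has a negligible effect.

\item For generic data with such points, the error has exact order $d^{-(p+r+1)/2}$, where $r\in\{1,\ldots,p+1\}$ is the size of the smallest dependent family (Theorem \ref{rate} and Proposition \ref{generic}). The lower bound holds for every polynomial approximation of $F$. So the hierarchy, which never evaluates $F$, finds a best approximation of $F$ up to a constant factor.

\item The same rate bounds the volume of $\X^d_\epsilon\setminus\X^*_\epsilon$ on average over $\epsilon$. When the exponent exceeds $n$, we also obtain uniform convergence and convergence of optimal values on compact subsets of the interior of $\X$ (Corollary \ref{guar}).
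\end{itemize}

The exponent improves with the dimension of the noise. The constants depend on the data, including $n$ and $p$.

Three ingredients are borrowed from other subjects. The tangent fields are the logarithmic vector fields of Saito \cite{saito}. Repeated integration by parts with an inverse Gram matrix is standard in Malliavin calculus \cite{nualart}. The pair of scales $1/d$, $1/\sqrt d$ is familiar from Fourier integral operators \cite{sss}. We use them to build a sum-of-squares certificate directly, which avoids the loss in degree caused by an effective Positivstellensatz.

\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}

Let $\X=[-1,1]^n$, let $\lambda$ be the normalized Lebesgue measure on $\X$, and let $\pi=\lambda\otimes\mu$. The probability measure $\mu$ has density proportional to $e^{-V}$ on $\om$, in one of two settings.

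\begin{itemize}
\item[(B)] $\om=[-1,1]^p$, $V\in\R[\omega]$, $m$ is arbitrary, and $\K_\x\subset\om$ for all $\x\in\X$. The inclusion can be enforced by listing the \emph{facets} $1\pm\omega_i$ among the $g_j$.
\item[(G)] $\om=\R^p$, $V=|\omega|^2/2$ and $m=1$.
\end{itemize}

Unless marked otherwise, $\nabla$ and $\operatorname{div}$ act on $\omega$. We write $\dv v=\operatorname{div}v-v\cdot\nabla V$ and $g=(g_1,\ldots,g_m)$, and we let $J$ be the $m\times p$ matrix with rows $\nabla g_j$. Also $\br{a}=1+|a|$, and $\|\cdot\|_s$ is the norm of $L_s(\pi)$. The letters $C,c$ denote positive constants that may change at each occurrence, including in exponents. They never depend on $d$ or on the scale index $k$ introduced below.

A sequence $\y$ indexed by monomials defines a linear functional $L_\y$ on polynomials. The moment matrix $\M_d(\y)$ and the localizing matrix $\M_d(g_j\y)$ represent the quadratic forms $L_\y(q^2)$ and $L_\y(g_jq^2)$ on polynomials $q$ of degree at most $d$.

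The distance to degeneracy is measured by the continuous function
\begin{equation}\label{theta}
\theta(\x,\omega)=\min_{\alpha\in\R^m,\,|\alpha|=1}\big(|J^T\alpha|^2+|\diag(g)\alpha|\big)+\sum_{j}\max(0,-g_j).
\end{equation}
On $\X\times\om$ it vanishes exactly at the points of $\K$ where the gradients of the active constraints are linearly dependent.

\subsection{Stokes constraints}

A field $v(\x,\omega)\in\R^p$ is \emph{tangent} if $v\cdot\nabla g_j=b_jg_j$ for all $j$, with continuous functions $b_j$.

\begin{lem}\label{stokes}
Let $v$ be a smooth tangent field such that $v$, $\nabla v$ and the $b_j$ have polynomial growth. Then $\int_{\K_\x}\dv v\,d\mu=0$ for every $\x\in\X$.
\end{lem}
\begin{IEEEproof}
In setting (B), first multiply $v$ by a compactly supported function equal to $1$ near $\om$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. The divergence of $ve^{-V}\prod_j\chi(g_j/s)$ has integral zero on $\R^p$. As $s\downarrow0$, the product tends to $1_{\K_\x}$, and $v\cdot\nabla[\chi(g_j/s)]=b_j\,(g_j/s)\chi'(g_j/s)$ tends to $0$. Dominated convergence gives the result.
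\end{IEEEproof}

Let $\mathcal V$ be the space of tangent fields for which $v$ and the $b_j$ are polynomials. When $m=1$, one may take instead $\mathcal V=g_1\R[\x,\omega]^p$, which is the choice of \cite{las} (see also \cite{gauss}). All our results hold for either choice. The space $\mathcal V_d=\{v\in\mathcal V:\deg v+\deg V\leq2d+1\}$, with $\deg V=0$ for constant $V$, is computed by linear algebra.

For $m\geq2$, \cite{las} uses only multiples of $\prod_jg_j$. The divergence of such a field vanishes wherever two constraints are active. This is why we use the larger family.

\subsection{Semidefinite relaxations}

With $d_j=\lceil\deg g_j/2\rceil$ and $d\geq\max_jd_j$, consider
\begin{equation}\label{primal}
\begin{array}{rl}
\rho_d=\displaystyle\sup_{\y,\z}\ \{L_\y(1):&L_\y(q)+L_\z(q)=\int q\,d\pi\quad(\deg q\leq2d),\\
&\M_d(\y),\ \M_d(\z),\ \M_{d-d_j}(g_j\y)\succeq0\quad(j=1,\ldots,m),\\[2pt]
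&L_\y(\dv v)=0\quad(v\in\mathcal V_d)\}.
\end{array}
\end{equation}
For $m=1$, the Stokes constraints that \cite{las} also imposes on $\z$ follow from those on $\y$. We do not need a redundant ball constraint. The dual program is
\begin{equation}\label{dual}
\inf\Big\{\int w\,d\pi:\ w-1+\dv v=\sigma_0+\sum_j\sigma_jg_j,\ \ v\in\mathcal V_d\Big\},
\end{equation}
where $w,\sigma_0,\ldots,\sigma_m$ are sums of squares and each term has degree at most $2d$.

Taking $\sigma_0$ large shows that (\ref{dual}) is strictly feasible, so its value is $\rho_d$. As in \cite{las}, we assume that the $g_j$ are nonzero and that $\K$ and its complement in $\X\times\om$ have nonempty interior. Then the moments of $1_\K\pi$ are strictly feasible for (\ref{primal}), so (\ref{dual}) has an optimal solution $w_d$. This is the only use of the assumption.

Set $h_d(\x)=\int w_d(\x,\omega)\,d\mu(\omega)$ and $\rho=\pi(\K)$. We have $w_d\geq0$ everywhere and $w_d\geq1-\dv v$ on $\K$. By Lemma \ref{stokes},
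\begin{equation}\label{gap}
h_d\geq F\ \text{ on }\X,\qquad \int_\X(h_d-F)\,d\lambda=\rho_d-\rho .
\end{equation}
Every feasible $\y$ satisfies $0\leq L_\y(q^2)\leq\|q\|_2^2$ for $\deg q\leq d$. By Cauchy--Schwarz,
\begin{equation}\label{cs}
|L_\y(qq')|\leq\|q\|_2\|q'\|_2\qquad(\deg q,\deg q'\leq d).
\end{equation}

\subsection{Boundary layers are almost divergences}

For $0\leq k\leq k_*=\lfloor\log_2d\rfloor$, \emph{scale $k$} refers to the quantities
\[
\tau=2^k/d,\quad \delta=2^{-k/4},\quad u=g/\tau,\quad W=J/\sqrt\tau,\quad B=[\,W\ \ \diag(u)\,],\quad \Gamma=BB^T,\quad \Delta=\det(I+\Gamma).
\]
We regard $(u,W)\in\R^m\times\R^{m\times p}$ as independent variables. A function of $(u,W)$ becomes a function of $(\x,\omega)$ once a scale is chosen. Let $\vartheta(u,W)$ be the expression (\ref{theta}) with $(u,W)$ in place of $(g,J)$, so that $\vartheta=\theta/\tau$.

For a field $\xi(u,W)$ and a polynomial $q(\x,\omega)$, the chain rule gives
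\begin{equation}\label{div}
\sqrt\tau\,\dv(q\xi)=q\sum_l\frac{\partial(W\xi)_l}{\partial u_l}
+q\sum_{l,i,i'}\frac{\partial^2g_l}{\partial\omega_i\partial\omega_{i'}}\frac{\partial\xi_i}{\partial W_{li'}}
+\sqrt\tau\,\xi\cdot(\nabla q-q\nabla V).
\end{equation}

Let $\mathcal D$ be the set of derivations $\partial/\partial u_l$, $u_l\,\partial/\partial u_l$ and $\partial/\partial W_{li}$. Let $\mathcal S$ be the algebra of smooth functions of $(u,W)$ that are bounded together with all their iterated $\mathcal D$-derivatives. Where $\Gamma$ is invertible, put $Q=B^T\Gamma^{-1}$ and $\Pi=QB$. The matrix $\Pi$ is an orthogonal projector.

\begin{lem}\label{symbols}
On $\{\Gamma\succ I/3\}$, the entries of $\Gamma^{-1},Q,\Pi$ and the functions $D\log\det\Gamma$, $D\in\mathcal D$, are bounded together with all their iterated $\mathcal D$-derivatives.
\end{lem}
\begin{IEEEproof}
The three matrices are bounded, since $Q^TQ=\Gamma^{-1}$. With $Z_1=\Gamma^{-1}DB$ and $Z_2=Q\,DB$, one computes
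\[
D\Gamma^{-1}=-Z_1Q-(Z_1Q)^T,\quad DQ=(I-\Pi)Z_1^T-Z_2Q,\quad D\Pi=Z_2(I-\Pi)+(I-\Pi)Z_2^T,
\]
and $D\log\det\Gamma=2\tr Z_2$. Now $DB$ equals $E$ or $BE$ for a constant matrix $E$. So $(Z_1,Z_2)$ equals $(\Gamma^{-1}E,QE)$ or $(Q^TE,\Pi E)$. All the derivatives are therefore polynomials in the entries of $\Gamma^{-1},Q,\Pi$.
\end{IEEEproof}

We will use the fields
\[
\xi_j=W^T\Gamma^{-1}e_j,\qquad v_j=u_jW^T\operatorname{adj}(\Gamma)e_j=u_j\det(\Gamma)\,\xi_j .
\]
Since $WW^T=\Gamma-\diag(u)^2$,
\begin{equation}\label{Wxi}
W\xi_j=e_j-\diag(u)^2\Gamma^{-1}e_j .
\end{equation}
Hence $(Wv_j)_l=u_lb_{jl}$ for polynomials $b_{jl}(u,W)$, and so $v_j\in\mathcal V$. For $m=1$, $v_1$ is a multiple of $g_1\nabla g_1$.

The entries of $v_j/\det\Gamma$ are entries of $\Pi$, and the $b_{jl}/\det\Gamma$ are entries of $I-\Pi$. Thus $|v_j|,|b_{jl}|\leq\Delta$ everywhere. The function $\Delta$ changes by a bounded factor under unit translations and under $u_l\mapsto su_l$, $1\leq s\leq2$. By Markov's inequality for univariate polynomials, $|Dv_j|+|Db_{jl}|\leq C\Delta$ for $D\in\mathcal D$. So (\ref{div}) gives, for any smooth $f(u,W)$, on $\X\times\om$,
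\begin{equation}\label{divbound}
|\sqrt\tau\,\dv(qfv_j)|\leq C\br{\omega}^C\Delta\Big(|f|+\sum_l|u_l\partial_{u_l}f|+|\nabla_Wf|\Big).
\end{equation}

Say that $\psi\in C_c^\infty(\R)$ has \emph{order} $\ell$ if $\int_0^\infty s^i\psi(s)\,ds=\int_{-\infty}^0s^i\psi(s)\,ds=0$ for $0\leq i<\ell$. A \emph{$j$-layer of order $\ell$} is a function
\[
\Lambda=q(\x,\omega)\,\sigma(u,W)\prod_{i=1}^m\psi_i(u_i/\delta).
\]
Here $q$ is a polynomial, $\sigma\in\mathcal S$ is supported in $\{\Gamma\succeq I/2\}$, each $\psi_i$ is smooth with compactly supported derivative, and $\psi_j$ has order $\ell$. The functions $q,\sigma,\psi_i$ do not depend on $d$ or $k$.

\begin{lem}\label{layer}
A $j$-layer of order $2\ell$ can be written as
\[
\Lambda=\sum\sqrt\tau\,\dv(qfv_j)+R,\qquad |R|\leq C\delta^{\ell}\br{\omega}^C\ \text{ on }\X\times\om .
\]
The sum is over a bounded number of pairs $(q,f)$, with fixed polynomials $q$. The functions $f(u,W)$ and $R$ vanish outside the support of $\sigma$. The $\mathcal D$-derivatives of $f$ of order $i\geq0$ are bounded by $C_i\delta^{-i}/\Delta$.
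\end{lem}
\begin{IEEEproof}
Let $\Psi(s)=\int_0^s\psi_j$. It has compact support and order $2\ell-1$, and $\Psi(s)/s$ is smooth. Write $P_I=\prod_{i\notin I}\psi_i(u_i/\delta)$. The field $\delta\Psi(u_j/\delta)P_{\{j\}}q\sigma\xi_j$ equals $qfv_j$, with
\[
f=\frac{\Psi(u_j/\delta)}{u_j/\delta}\,\frac{P_{\{j\}}\,\sigma}{\det\Gamma}.
\]
This $f$ satisfies the stated bounds, by Lemma \ref{symbols} and because $\det\Gamma\geq3^{-m}\Delta$ on the support of $\sigma$. By (\ref{Wxi}),
\begin{align*}
\Lambda-\sqrt\tau\,\dv(qfv_j)={}&\delta^2q\sigma\,(\Gamma^{-1})_{jj}\,(s^2\psi_j)(u_j/\delta)\,P_{\{j\}}\\
&+\delta^2q\sigma\,\Psi(u_j/\delta)\sum_{l\neq j}(\Gamma^{-1})_{lj}\,(s^2\psi_l')(u_l/\delta)\,P_{\{j,l\}}\\
&-\delta\,\Psi(u_j/\delta)\,P_{\{j\}}\,\sqrt\tau\,\dv(q\sigma\xi_j).
\end{align*}
The entries of $\xi_j$ and the functions $u_l(\Gamma^{-1})_{lj}$ are entries of $Q$. So by (\ref{div}), (\ref{Wxi}) and Lemma \ref{symbols}, $\sqrt\tau\dv(q\sigma\xi_j)$ is a finite sum of terms $q'\sigma'$ and $\sqrt\tau q'\sigma'$, where $\sigma'\in\mathcal S$ is supported in the support of $\sigma$. The right side is therefore $\delta$ times a combination, with bounded coefficients, of $j$-layers of order $2\ell-2$. Apply this step $\ell$ times.
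\end{IEEEproof}

\subsection{Polynomial approximation}

Define $t=T(\x,\omega)$ by
\[
T=(d\,g,\sqrt d\,J)\ \text{ in setting (B)},\qquad T=(d\,\x,\sqrt d\,\omega)\ \text{ in setting (G)}.
\]
In both settings $(u,W)$ is a polynomial function of $t$. So any $f(u,W)$ is a function of $t$, defined on the whole $t$-space.

Fix a real Schwartz function $G$ on that space whose Fourier transform equals $1$ near $0$ and is supported in a ball of small radius $c_0$. Put $f^\flat=G*f$. Call $f$ \emph{localized} at scale $k$ if it vanishes where $\vartheta>8m$, or if $k=k_*$.

\begin{lem}\label{approx}
Let $\mathfrak m$ be a product of nonpositive powers of $\Delta,\br{u_1},\ldots,\br{u_m}$. Let $f$ be localized at scale $k$, with $|\partial^\beta_{u,W}f|\leq C_\beta\delta^{-1-|\beta|}\mathfrak m$ for all $\beta$.

(a) For every $N$, on $\X\times\om$,
\[
|f-f^\flat|+2^{k/2}|\nabla_t(f-f^\flat)|\leq C\,\mathfrak m\,\br{\omega}^C(2^k+d\theta)^{-N}.
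\]

(b) We have $|f^\flat|+|\nabla f^\flat|\leq Cd^C$ on $\X\times\om$. There is $\hat f\in\R[\x,\omega]$ of degree at most $d/10$ with
\[
\|\hat f-f^\flat\|_8+\|\nabla(\hat f-f^\flat)\|_8\leq Ce^{-cd}.
\]
\end{lem}
\begin{IEEEproof}
(a) Let $t=T(\x,\omega)$ with $(\x,\omega)\in\X\times\om$. Let $t'$ lie in the support of $f$, and put $Z=\br{\omega}\br{t-t'}$. We claim that
\begin{equation}\label{chain}
|\nabla_t^i(u,W)(t')|\leq CZ^C2^{-ki/2},\qquad i\geq1.
\end{equation}
In setting (B), $(u,W)$ is obtained from $t$ by multiplying coordinates by $2^{-k}$ or $2^{-k/2}$, so this is clear. In setting (G), the derivative of $u$ with respect to $\sqrt d\,\omega$ is $2^{-k/2}W$. At $t'$ we have $|W|^2\leq\vartheta\leq8$ if $k<k_*$, because $m=1$, and $|W|\leq CZ^C$ if $k=k_*$. Every other derivative is a fixed polynomial in $(\x,\omega)$, evaluated at $T^{-1}t'$, times a scalar. This scalar is at most $1/(d\tau)$, or $d^{-i/2}/\tau$ with $i\geq2$, or $d^{-i/2}/\sqrt\tau$. Since $\tau\leq1$, (\ref{chain}) follows.

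Taylor's formula for the polynomial map $(u,W)$ now gives $|(u,W)(t)-(u,W)(t')|\leq CZ^C$. When $(u,W)$ moves by a distance $s$, each of $\Delta$, $\br{u_l}$, $\br{\vartheta}$ changes by a factor at most $C\br{s}^C$. Hence $\mathfrak m(t')\leq CZ^C\mathfrak m(t)$ and $\br{\vartheta(t)}\leq CZ^C$. For $k=k_*$ the last bound holds simply because $\tau>1/2$. With the chain rule and (\ref{chain}), we obtain for all $t'$
\[
|\nabla_t^if(t')|\leq CZ^C\,2^{k(1-i)/4}\,\mathfrak m(t)\,\br{\vartheta(t)}^{-N}.
\]
The kernel $G$ has integral $1$, and its higher moments vanish. Expand $f$ and $\nabla_tf$ at $t$ by Taylor's formula to a high order, and integrate the remainders against $G$. This proves (a), since $2^k\br{\vartheta}=2^k+d\theta$.

(b) We have $\sup|f^\flat|\leq Cd$. By Bernstein's inequality for band-limited functions, the $i$-th derivative of $f^\flat$ in any unit direction of $t$-space is at most $Cd\,c_0^i$. Let $\hat f$ be the Taylor polynomial of $f^\flat$ at $t=0$ of degree $\ell=\lfloor d/(10\deg T)\rfloor$, composed with $T$. Then
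\[
|\hat f-f^\flat|+|\nabla(\hat f-f^\flat)|\leq Cd^C\br{\omega}^C(c_0\br{T})^\ell/\ell!\,.
\]
In both settings $\|\br{T}\|_{16\ell}\leq Cd$. In (G) this follows from $\||\omega|\|_s\leq C\sqrt s$. So $\|(c_0\br{T})^\ell/\ell!\|_{16}\leq(Cc_0d/\ell)^\ell$, which is at most $2^{-\ell}$ when $c_0$ is small. H\"older's inequality completes the proof.
\end{IEEEproof}

\section{Main Result}

The following bound requires no regularity of $\K$ or of its fibres.

\begin{thm}\label{main}
In settings (B) and (G), for every $\nu\geq1$ there is a constant $C$ such that, for all $d$,
\begin{equation}\label{mainbound}
0\leq\rho_d-\rho\leq C\int_{\X\times\om}\frac{\br{\omega}^C}{(1+d\,\theta(\x,\omega))^{2\nu}}\,d\pi .
\end{equation}
\end{thm}
\begin{IEEEproof}
We may take $\nu$ to be an integer and, since $\rho_d\leq1$, we may take $d$ large. Let $\mathcal I$ denote the right side of (\ref{mainbound}), with $C$ allowed to grow. Note that $\mathcal I\geq cd^{-2\nu}$. Put $N=2\nu+2$ and $E_k=\br{\omega}^C(2^k+d\theta)^{-N}$, so that
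\begin{equation}\label{sumE}
\sum_kE_k\leq C\br{\omega}^C\br{d\theta}^{1-N}.
\end{equation}

\emph{Step 1: a partition by scales.} Fix smooth $\chi,\bar\chi:\R\to[0,1]$ with $\chi^2+\bar\chi^2=1$, $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty]$. With $\tr\Gamma^{-1}=\infty$ for singular $\Gamma$, set
\[
a(u,W)=\bar\chi(\tr\Gamma^{-1})\prod_j\chi(-u_j).
\]
By Lemma \ref{symbols}, $a\in\mathcal S$. If $a\neq0$, then $\lambda_{\min}(\Gamma)\leq m$ and all $u_j\geq-2$. If $a\neq1$, then $\Gamma\succeq I/2$ or some $u_j\leq-1$. Therefore
\begin{equation}\label{supp}
a=0\ \text{ where }\vartheta>4m,\qquad a=1\ \text{ where }\vartheta<1/2 .
\end{equation}
Let $a_k$ be $a$ at scale $k$, and let $a_{k_*+1}=1$. Passing to the next scale halves $u$ and at least doubles $\tr\Gamma^{-1}$. So $a_{k+1}=1$ wherever $a_k\neq0$, and
\begin{equation}\label{part}
1=a_0^2+\sum_{k=0}^{k_*}a_{k+1}^2(1-a_k^2).
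\end{equation}
In the variables of scale $k$, the factor $a_{k+1}$ is $a(u/2,W/\sqrt2)$ or $1$. It belongs to $\mathcal S$ and is localized.

\emph{Step 2: moving mass away from the boundary.} There is a smooth function $H$, zero on $(-\infty,c]$ and equal to $1$ on $[1,\infty)$, such that
\[
\int_0^1s^i\,(1-H(s)^2)\,ds=0,\qquad 0\leq i<8N .
\]
To build it, let $H_0$ increase from $0$ to $1$ on $[c,2c]$. The first $8N$ moments of $1-H_0^2$ on $[0,1]$ are $O(c)$. They are therefore the moments of some $\psi\in C_c^\infty(1/2,1)$ with $|\psi|=O(c)$. For small $c$, take $H=H_0\sqrt{1+\psi}$. The function $\psi_*(s)=1-H(s)^2-H(-s)^2$ then has order $8N$.

Work at scale $k$, and put $\eta=a_{k+1}\chi(\tr\Gamma^{-1})$ and $A_k=\eta\prod_jH(u_j/\delta)$. Telescoping twice gives
\begin{align*}
a_{k+1}^2(1-a_k^2)&=\eta^2+\sum_j\Big(a_{k+1}\,\bar\chi(\tr\Gamma^{-1})\,\bar\chi(-u_j)\prod_{i<j}\chi(-u_i)\Big)^2,\\
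\eta^2&=A_k^2+\sum_j\Big(\eta\,H(-u_j/\delta)\prod_{i<j}H(u_i/\delta)\Big)^2+\sum_j\eta^2\psi_*(u_j/\delta)\prod_{i<j}H(u_i/\delta)^2 .
\end{align*}
Each square in large parentheses is supported in $\{u_j\leq-c\delta\}$. It therefore equals $-u_j\gamma^2$ for a smooth localized $\gamma$ with the same support and with
\[
|\partial^\beta\gamma|\leq C_\beta\,\delta^{-1/2-|\beta|}\br{u_j}^{-1/2}.
\]
The terms of the last sum are layers of order $8N$, and we apply Lemma \ref{layer} to them. Substituting in (\ref{part}), we get
\begin{equation}\label{identity}
1=a_0^2+\sum_{k=0}^{k_*}\Big(A_k^2-\sum u_j\gamma^2+\sum\sqrt\tau\,\dv(qfv_j)+R_k\Big).
\end{equation}
The inner sums are taken at scale $k$ and have a bounded number of terms. We have $|R_k|\leq CE_k$, because $\delta^{4N}=2^{-kN}$ and $d\theta\leq C2^k\br{\omega}^C$ wherever $R_k\neq0$.

On $\X\times\om$, the $\gamma$ vanish on $\K$ and the $A_k$ vanish off $\K$. Integrate (\ref{identity}) over $\K$ and use Lemma \ref{stokes}. Since (\ref{supp}) also gives $\|a_0\|_2^2\leq\mathcal I$, we obtain
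\begin{equation}\label{cost}
\|a_0\|_2^2+\sum_k\|A_k\|_2^2\leq\rho+\mathcal I .
\end{equation}

\emph{Step 3: passing to polynomials.} Lemma \ref{approx} applies to all the functions $a_k,A_k,\gamma,f$. Define a polynomial $\hat e$ by
\begin{equation}\label{polyid}
1=\hat a_0^2+\sum_k\Big(\hat A_k^2-\sum u_j\hat\gamma^2+\sum\sqrt\tau\,\dv(q\hat fv_j)\Big)+\hat e .
\end{equation}
Its degree is at most $d/5+C$. Define $e^\flat$ in the same way, with $\flat$ in place of the hats. We claim that
\begin{equation}\label{ebound}
|e^\flat|\leq C\br{\omega}^C\br{d\theta}^{1-N}\quad\text{on }\X\times\om .
\end{equation}
By (\ref{identity}) and (\ref{sumE}), it suffices to check that smoothing changes each term of scale $k$ by at most $CE_k$.
\begin{itemize}
\item For $a_0^2$ and $A_k^2$, use Lemma \ref{approx}(a) with $\mathfrak m=1$.
\item For $u_j\gamma^2$, use it with $\mathfrak m=\br{u_j}^{-1/2}$, and with $N+1$ in place of $N$ to absorb the factor $\delta^{-1/2}$.
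\item For a divergence term in setting (B), $f^\flat$ is a function of $(u,W)$, and smoothing commutes with $\partial_{u_l}$ and $\nabla_W$. Apply the lemma to $f$ and $\nabla_Wf$ with $\mathfrak m=\Delta^{-1}$, and to $\partial_{u_l}f$ with $\mathfrak m=\Delta^{-1}\br{u_l}^{-1}$. Then apply (\ref{divbound}) to $f-f^\flat$.
\item For a divergence term in setting (G), use the product rule, the bound $|v_1|\leq\Delta$, and (\ref{divbound}) for the constant function $1$. The change is at most $C\br{\omega}^C\Delta\,(|f-f^\flat|+2^{k/2}|\nabla_t(f-f^\flat)|)$. Apply the lemma with $\mathfrak m=\Delta^{-1}$.
\end{itemize}
This proves (\ref{ebound}).

Every expression whose norm we take below is a sum of $O(\log d)$ products. Each product has at most three hatted factors, or first derivatives of such factors, and one further factor bounded by $Cd^C\br{\omega}^C$. By Lemma \ref{approx}(b) and H\"older's inequality, replacing hats by $\flat$ changes its $L_2$ norm by $O(e^{-cd})$. These errors are absorbed in $\mathcal I$.

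Let $\y$ be feasible for (\ref{primal}) and apply $L_\y$ to (\ref{polyid}). The divergence terms vanish, since $q\hat fv_j\in\mathcal V_d$. Also $L_\y(u_j\hat\gamma^2)\geq0$. By (\ref{cs}), (\ref{cost}) and the first item above,
\begin{equation}\label{almost}
L_\y(1)\leq\rho+\mathcal I+|L_\y(\hat e)| .
\end{equation}

\emph{Step 4: the residual.} The direct estimate $|L_\y(\hat e)|\leq\|\hat e\|_2$ would halve the exponent, so we apply (\ref{cs}) scale by scale. With $\hat a_{-1}=0$ and $\hat a_{k_*+1}=1$, we have $1=\sum_{k=0}^{k_*+1}(\hat a_k^2-\hat a_{k-1}^2)$. Hence
\[
|L_\y(\hat e)|\leq\sum_{k=0}^{k_*+1}\|\hat a_k+\hat a_{k-1}\|_2\,\|(\hat a_k-\hat a_{k-1})\,\hat e\|_2 .
\]
By (\ref{supp}) and Lemma \ref{approx}(a),
\[
|a_k^\flat+a_{k-1}^\flat|\leq C\br{\omega}^C\big(2^k/\br{d\theta}\big)^{\nu},\qquad
|a_k^\flat-a_{k-1}^\flat|\leq C\br{\omega}^C\big(\br{d\theta}/2^k\big)^{\nu+1}.
\]
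Together with (\ref{ebound}) and $N=2\nu+2$, this bounds the $k$-th term by $C2^{-k}\|\br{\omega}^C\br{d\theta}^{-\nu}\|_2^2+O(e^{-cd})$. So $|L_\y(\hat e)|\leq\mathcal I$, and (\ref{almost}) proves the theorem.
\end{IEEEproof}

\subsection{The exact rate}

Let
\[
\Sigma=\{(\x,\omega,\alpha)\in\K\times(\R^m\setminus\{0\}):\ J^T\alpha=0,\ \ \alpha_jg_j=0\text{ for all }j\}.
\]
Let $r$ be the least number of nonzero entries of $\alpha$ over $\Sigma$. Then $1\leq r\leq p+1$, unless $\Sigma$ is empty, in which case we set $r=\infty$. Put
\[
\kappa=(p+r+1)/2 .
\]
We use two conditions, both shown to be generic in Proposition \ref{generic}.

\begin{itemize}
\item[(T)] At each point of $\Sigma$, the following functions of $(\x,\omega,\alpha)$ have independent differentials: the $p$ entries of $J^T\alpha$, the $g_j$ that vanish at the point, and the $\alpha_j$ that vanish at the point. In setting (G) we also require $|\nabla g_1|\geq c$ for $\x\in\X$ and $|\omega|$ large.

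\item[(S)] For some $\x_0$ in the interior of $\X$, the active gradients are dependent at exactly one point $\omega_0$ of $\K_{\x_0}$. Exactly $r$ constraints are active there. For $(\x_0,\omega_0,\alpha)\in\Sigma$, the Hessian in $\omega$ of $\sum_j\alpha_jg_j$ is nondegenerate on the space orthogonal to the active gradients.
\end{itemize}

For $m=1$, the first part of (T) says that the map $(g_1,\nabla g_1)$ has full rank in $(\x,\omega)$ at its zeros. Condition (S) says that some fibre has a single singular point, which is of Morse type.

\begin{thm}\label{rate}
In setting (B) or (G), assume (T).

(a) If $r<\infty$, then $\rho_d-\rho\leq Cd^{-\kappa}$. If $r=\infty$, then $\rho_d-\rho$ decays faster than every power of $d$.

(b) If $r<\infty$ and (S) also holds, then
\[
c\,d^{-\kappa}\leq\min_{h\in\R[\x],\ \deg h\leq2d}\int_\X|h-F|\,d\lambda\ \leq\ \int_\X(h_d-F)\,d\lambda\ \leq\ C\,d^{-\kappa}.
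\]
\end{thm}
\begin{IEEEproof}
(a) For small $s$, the set $\{\theta\leq s\}$ lies in a fixed compact subset of $\X\times\om$. It is empty if $r=\infty$. By Theorem \ref{main} with $\nu$ large, it suffices to show that $\operatorname{vol}\{\theta\leq s\}\leq Cs^\kappa$ when $r<\infty$. Define
\[
\Theta(\x,\omega,\alpha)=|J^T\alpha|^2+\sum_j\alpha_j^2|g_j|+\sum_j\max(0,-g_j),\qquad 1/2\leq|\alpha|\leq3,
\]
for $(\x,\omega)$ in that compact set. Suppose $\theta(\x,\omega)\leq s$, with minimizer $\alpha$ in (\ref{theta}). Then $\Theta(\x,\omega,\cdot)\leq Cs$ within distance $\sqrt s$ of the segment $[\alpha,2\alpha]$. Therefore
\begin{equation}\label{vol}
\operatorname{vol}\{\theta\leq s\}\leq Cs^{-(m-1)/2}\operatorname{vol}\{\Theta\leq Cs\}.
\end{equation}
The zeros of $\Theta$ form a compact subset of $\Sigma$. Cover it by finitely many charts in which the functions listed in (T) are coordinates. These charts contain $\{\Theta\leq Cs\}$ for small $s$.

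Consider a chart centred at a point where $\alpha$ has support $S$, so that $|S|\geq r$. The inequality $\Theta\leq Cs$ has the following consequences there.
\begin{itemize}
\item The $p$ entries of $J^T\alpha$ are $O(\sqrt s)$.
\item For $j\in S$, $g_j=O(s)$.
\item For $j\notin S$ inactive at the centre, $\alpha_j=O(\sqrt s)$.
\item For $j\notin S$ active at the centre, $\alpha_j^2|g_j|\leq Cs$. This confines $(\alpha_j,g_j)$ to a plane set of area $O(\sqrt s)$.
\end{itemize}
The volume in the chart is thus $O(s^{p/2+|S|+(m-|S|)/2})$. Now (\ref{vol}) gives the required bound.

(b) By (\ref{gap}) and (a), only the first inequality needs proof, and it suffices to prove it for large $d$. We show that $F$ has a large Fourier coefficient at a frequency that $h$ cannot reach.

Write $F=F_0+F_1$, where $F_0(\x)=\int_{\K_\x}\zeta\,d\mu$ and $\zeta$ is a smooth bump with small support, equal to $1$ near $\omega_0$. The function $F_1$ is smooth near $\x_0$. Indeed, near any other point of $\K_{\x_0}$ the active constraints can be taken as coordinates, which makes the domain of integration independent of $\x$. In setting (G), the part where $|\omega|$ is large is handled by iterating the formula
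\[
\partial_{x_i}\int_{\K_\x}b\,d\omega=\int_{\K_\x}\Big(\partial_{x_i}b-\operatorname{div}\frac{b\,\partial_{x_i}g_1\,\nabla g_1}{|\nabla g_1|^2}\Big)d\omega,
\]
valid for rapidly decreasing $b$ supported where $|\nabla g_1|\geq c$.

Let $g_1,\ldots,g_r$ be the active constraints at $(\x_0,\omega_0)$. By minimality of $r$, the numbers $\alpha_1,\ldots,\alpha_r$ are nonzero and $\nabla g_2,\ldots,\nabla g_r$ are independent. So we may replace $\omega$ by local coordinates $(s,\omega')$, depending smoothly on $\x$, with $s=(g_2,\ldots,g_r)$ and $\omega'\in\R^{p-r+1}$.

The function $\sum_j\alpha_jg_j$ is critical in $\omega$ at the base point. Hence, at that point, $\partial_{\omega'}g_1=0$ and $\partial_{s_j}g_1=-\alpha_j/\alpha_1\neq0$. By (S), the Hessian of $g_1$ in $\omega'$ is nondegenerate. By (T), $\alpha_1\nabla_\x g_1$ in the new coordinates is nonzero, because it equals $\sum_j\alpha_j\nabla_\x g_j$ in the old ones. Say $\partial_{x_1}g_1\neq0$.

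Write $\x=(\cos\phi,\x')$ with $\phi\in(0,\pi)$. Locally, $\K$ is given by
\[
s\geq0,\qquad \pm\big(\phi-\Phi(\x',s,\omega')\big)\geq0,
\]
where each $\partial_{s_j}\Phi$ is nonzero and $\Phi$ has a nondegenerate critical point in $\omega'$. Let $b(\phi)\geq0$ be a smooth bump with small support, positive at the base point, and set
\[
I(\xi,\x')=\int b(\phi)\,F(\cos\phi,\x')\,e^{-i\xi\phi}\,d\phi .
\]
The contribution of $F_1$ decays faster than every power of $\xi$. In the contribution of $F_0$, integrate by parts repeatedly in $\phi$, and then in each of the $r-1$ variables $s_j$. Up to an error of arbitrarily high order, this gives a finite sum
\[
\sum_{l\geq0}\xi^{-r-l}\int e^{-i\xi\Phi(\x',0,\omega')}\,b_l(\x',\omega')\,d\omega' .
\]
The amplitudes $b_l$ are smooth with small support, and $b_0$ is nonzero at the base point. Stationary phase with parameters \cite[Thm.~7.7.6]{hor} contributes a factor of exact order $\xi^{-(p-r+1)/2}$. (If $r=p+1$, no integral remains.) Thus $|I(\xi,\x')|\geq c\,\xi^{-\kappa}$ for large $\xi$, uniformly for $\x'$ near $\x_0'$.

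Now let $\deg h\leq2d$. We may assume $\int|h|\,d\lambda\leq2$. Markov's inequality, applied to primitives one variable at a time, gives $|h|\leq Cd^{2n}$ on $\X$. The function $h(\cos\phi,\x')$ is a trigonometric polynomial of degree at most $2d$, and the Fourier transform of $b$ decays rapidly. So $\int b\,h\,e^{-3id\phi}d\phi=O(d^{-\kappa-1})$. Comparing with $I(3d,\x')$ yields $\int b\,|F-h|\,d\phi\geq cd^{-\kappa}$. Integrating over $\x'$ completes the proof.
\end{IEEEproof}

\begin{prop}\label{generic}
Let the constraints consist of \emph{free} polynomials of prescribed degrees at least $2$, possibly together with the facets of $\om$ in setting (B). For almost every coefficient vector $\mathbf c$ of the free polynomials for which (B) or (G) holds, condition (T) is satisfied, and so is (S) if $r<\infty$.
\end{prop}
\begin{IEEEproof}
Active facets have independent gradients. So every dependence among active gradients involves a free constraint.

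\emph{Condition (T).} Fix $S\subset A\subset\{1,\ldots,m\}$, where $S$ contains a free index and $A$ contains no two opposite facets. Let $\x$ range over the affine hull of a face of $\X$, and let $\alpha$ range over $(\R\setminus\{0\})^S$. The map
\[
(\mathbf c,\x,\omega,\alpha)\mapsto\Big(\sum_{j\in S}\alpha_j\nabla g_j,\ (g_j)_{j\in A}\Big)
\]
is a submersion. Indeed, $\omega$ controls the facets, the linear terms of one free $g_j$ with $j\in S$ control the first component, and the constant terms control the free $g_j$. By the parametric form of Sard's theorem, for almost every $\mathbf c$, zero is a regular value of all these maps with $\mathbf c$ fixed. Taking the face to be $\X$ gives the first part of (T). In setting (G), the top-degree form of $g_1$ in $\omega$ generically has no nonzero critical point, which gives the second part.

\emph{Condition (S).} Fix $S$, let $J_S$ be the submatrix of $J$ with rows in $S$, and set
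\[
\mathcal Z=\{(\mathbf c,\x,\omega,\alpha):\ g_j=0\ (j\in S),\ J_S^T\alpha=0,\ \alpha\in(\R\setminus\{0\})^S,\ |\alpha|=1\}.
\]
This is a semi-algebraic manifold of dimension $\dim\mathbf c+n-1$. For almost every $\mathbf c$, its fibre $\mathcal Z_{\mathbf c}$ is empty or a manifold of dimension $n-1$. We discard two semi-algebraic subsets of $\mathcal Z$.

Let $\mathcal Z_1$ be the set where the Hessian of $\sum\alpha_jg_j$ is degenerate on $\ker J_S$. Adding $s|\cdot-\omega|^2$ to a free $g_j$, $j\in S$, keeps the point in $\mathcal Z$ and adds $2s\alpha_jI$ to the Hessian. So $\mathcal Z_1$ has empty interior.

Let $\mathcal Z_2$ be the set of points outside $\mathcal Z_1$ at which $J_S$ has rank $|S|-1$ and the active gradients are also dependent at some $(\x,\tilde\omega)$ with $\tilde\omega\neq\omega$. Suppose $\mathcal Z_2$ has interior. By semi-algebraic choice and stratification \cite{bcr}, on a smaller open set we can choose $\tilde\omega$ smoothly, with a constant active set. Take a point there, and let $\tilde\alpha$ be a dependence at $\tilde\omega$.

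The rank and Hessian conditions make the projection of the tangent space of $\mathcal Z$ to $(\mathbf c,\x)$ injective. Its image is therefore a hyperplane. Differentiating the active constraints shows that this hyperplane is annihilated by both covectors
\[
\sum_j\alpha_j\,d_{\mathbf c,\x}g_j(\x,\omega)\qquad\text{and}\qquad\sum_j\tilde\alpha_j\,d_{\mathbf c,\x}g_j(\x,\tilde\omega).
\]
The first is nonzero, so the second is $s$ times the first for some $s$. Choose a free $j$ with $\tilde\alpha_j\neq0$. The components along the constant and linear coefficients of $g_j$ give $\tilde\alpha_j(1,\tilde\omega)=s\alpha_j(1,\omega)$. This forces $\tilde\omega=\omega$, a contradiction. So $\mathcal Z_2$ has empty interior as well.

It follows that, for almost every $\mathbf c$ and every $S$, the fibre of $\mathcal Z_1\cup\mathcal Z_2$ has dimension less than $n-1$. Fix such a $\mathbf c$, and take a point of $\Sigma$ whose multiplier has support $S$ of size $r$. Apply the regularity proved above to the smallest face of $\X$ containing $\x$. It allows us to move the point within $\mathcal Z_{\mathbf c}$ until $\x$ is interior and $g_j>0$ for all $j\notin S$. These conditions define a nonempty open subset of $\mathcal Z_{\mathbf c}$, on which $J_S$ has rank $r-1$ by minimality of $r$. Any of its points outside $\mathcal Z_1\cup\mathcal Z_2$ gives (S).
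\end{IEEEproof}

\subsection{Guarantees for feasible sets and optimal values}

\begin{cor}\label{guar}
In setting (B) or (G), assume (T). If $r=\infty$, let $\kappa$ be any positive number.

(a) For all $\epsilon\in(0,1)$ and $s>0$, we have $\X^*_\epsilon\subset\X^d_\epsilon$ and $\lambda(\X^d_\epsilon\setminus\X^*_{\epsilon+s})\leq Cd^{-\kappa}/s$. Moreover,
\[
\int_0^1\lambda(\X^d_\epsilon\setminus\X^*_\epsilon)\,d\epsilon\leq Cd^{-\kappa}.
\]

(b) Suppose $\kappa>n$, which is automatic if $r<\infty$ and $p\geq2n-1$. Let $\mathbf Y$ be a compact subset of the interior of $\X$. Then $0\leq h_d-F\leq Cd^{\,n-\kappa}$ on $\mathbf Y$. If $f$ is continuous and $\mathbf Y\cap\X^*_\epsilon\neq\emptyset$, then
\[
\min\{f(\x):\x\in\mathbf Y\cap\X^d_\epsilon\}\ \longrightarrow\ \min\{f(\x):\x\in\mathbf Y\cap\X^*_\epsilon\},
\]
and every cluster point of minimizers is a minimizer of the limit problem.
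\end{cor}
\begin{IEEEproof}
(a) On $\X^d_\epsilon\setminus\X^*_{\epsilon+s}$ we have $h_d-F>s$. For fixed $\x$, the values of $\epsilon$ with $\x\in\X^d_\epsilon\setminus\X^*_\epsilon$ form an interval of length at most $h_d(\x)-F(\x)$. Both bounds now follow from (\ref{gap}) and Theorem \ref{rate}(a).

(b) Bernstein's inequality, applied to primitives one variable at a time, gives $\sup_{\mathbf Y}|q|\leq Cd^n\int|q|\,d\lambda$ when $\deg q\leq4d$. Hence $|h_{2d}-h_d|\leq Cd^{\,n-\kappa}$ on $\mathbf Y$. The sequence $h_d,h_{2d},h_{4d},\ldots$ therefore converges locally uniformly in the interior of $\X$ to a continuous function $h$, and $|h_d-h|\leq Cd^{\,n-\kappa}$ on $\mathbf Y$.

We have $h\geq F$, with equality almost everywhere. Since $\K$ is closed, $F$ is upper semicontinuous, and so $h=F$ throughout the interior. Upper semicontinuity also shows that every cluster point of points of $\mathbf Y\cap\X^d_\epsilon$ lies in $\X^*_\epsilon$. Together with $\X^*_\epsilon\subset\X^d_\epsilon$, this gives the remaining claims.
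\end{IEEEproof}

\subsection{Inner approximations}

Following \cite{las}, cover the complement of $\K$ by the sets $\K^j=\{g_1,\ldots,g_{j-1}\geq0,\ -g_j\geq0\}$, where $j$ runs over the free constraints. In setting (B), add the facets of $\om$ to each description. The overlaps have $\pi$-measure zero. For generic data each $\K^j$ satisfies (T), with an exponent at least $1+p/2$.

Let $h^j_d$ be obtained from a feasible point of (\ref{dual}) for $\K^j$ whose value is within $d^{-1-p/2}$ of the infimum. Then $1-\sum_jh_d^j\leq F$ on $\X$, with $L_1$ error $O(d^{-1-p/2})$. The superlevel sets of this polynomial are inner approximations of the sets $\X^*_\epsilon$.

\subsection{Examples}

\begin{ex}
Let $g_1=\frac12-|\x|^2-|\omega|^2$, with uniform or Gaussian noise. The fibre shrinks to a point when $|\x|^2=1/2$. Here $r=1$, and (T) and (S) hold. So with the Stokes constraints of \cite{las}, the error has exact order $d^{-1-p/2}$, for every $n$.
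\end{ex}

\begin{ex}
Let $n=1$, $g_i=\omega_i$ for $i\leq p$, and $g_{p+1}=x-\sum_i\omega_i$, with uniform noise. The active gradients are dependent only at the origin. Here $r=p+1$, and (T) and (S) hold. The error has exact order $d^{-1-p}$, in agreement with $F(x)=\max(0,x)^p/(2^pp!)$.
\end{ex}

\section{Conclusion}

For generic data in the two settings considered, Stokes constraints remove the cost of approximating the indicator of $\K$. What remains is the cost of the singularities of $F$ itself, which every polynomial representation of $F$ must pay. The resulting exponent is at least $1+p/2$ and does not depend on the number of decision variables.

Three questions are not settled here: the rate for several constraints under Gaussian noise, the dependence of the constants on the dimensions, and uniform convergence when $\kappa\leq n$.

\end{document}
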